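\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbf R}
\newcommand{\xb}{\overline{x}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\BB}{\mathfrak B}
\newcommand{\EB}{\mathrm{EB}}

\title{\bf The Weakest Level-set Error Bounds for Convergence and Linear Convergence of the Variable Bregman Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Deng proved that the variable Bregman proximal gradient (VBPG) method converges linearly on fully nonconvex problems under a level-set subdifferential error bound with exponent $\gamma\le1$. We determine how far this hypothesis can be weakened. It is enough to impose the bound on proximal subgradients of bounded curvature. This condition is strictly weaker, depends only on the objective, and is also necessary for locally uniform linear convergence at all small step sizes. No semi-convexity is assumed. The contraction factor is improved, and its quadratic dependence on the condition number is optimal among deterministic first-order methods. For error bounds with a general gauge $\varphi$, we characterize the gauges that guarantee convergence, $R$-linear convergence and $Q$-linear convergence. Convergence is guaranteed exactly when $\int_0^1t/\varphi(t)\,dt<\infty$, so the critical exponent is $\gamma=2$. At local minimizers of smooth functions the critical exponent rises with the smoothness, up to $4$, and it remains $4$ for $C^\infty$ functions.
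\end{abstract}

\section{Introduction}
We consider the composite problem
\[
\mbox{(P)}\qquad \min_{x\in\RR^n}\ F(x)=f(x)+g(x),
\]
in which $f$ has a Lipschitz gradient, $g$ is proper and lower semicontinuous (l.s.c.), and neither is assumed convex. Sparse and low-rank estimation lead to such problems. The variable Bregman proximal gradient (VBPG) method, which goes back to Cohen \cite{Cohen}, linearizes $f$ at each step and regularizes with a Bregman distance that may change between steps. The Euclidean choice gives the proximal gradient (PG) method.

Rates for these methods come from error bounds (EB) of two types. The first type bounds the distance to a target set \cite{LT,DL,WYYZZ}. The second type bounds a difference of function values, as the Kurdyka--{\L}ojasiewicz (KL) inequality does \cite{AB,ABS,KNS}. Zhu and Deng \cite{ZD} took a level set as the target and introduced the condition
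\begin{equation}\label{eq:ZD}
\mathrm{dist}^\gamma\big(x,[F\le F(\xb)]\big)\le c\,\mathrm{dist}\big(0,\partial_PF(x)\big)
\end{equation}
for $x$ near $\xb$ with $F(x)$ slightly above $F(\xb)$. Their main result \cite[Theorem 5.1]{ZD} states that, if $\gamma\le1$, a VBPG sequence tending to $\xb$ does so $R$-linearly and its values converge $Q$-linearly. Their stated goal was to identify the weakest error bound on $F$ with this effect.

Several results bear on that goal. Zhu, Deng, Li and Zhao \cite{ZDLZ} removed the continuity assumption on $g$. Both \cite{ZD} and \cite{ZDLZ} also give weaker sufficient conditions that involve the algorithm itself. They prove a converse when $g$ is semi-convex and the distance to the level set contracts at each step. An earlier converse of this kind is due to Zhang \cite{Zhang}. For weakly convex \cite{Bai} and prox-regular \cite{WLHLL} functions, \eqref{eq:ZD} implies the KL inequality with exponent $\max\{\gamma/(1+\gamma),\gamma/2\}$; see also \cite[Theorem 7.3]{ZD}. For such functions this yields convergence when $\gamma<2$. The bound \eqref{eq:ZD} passes to Moreau envelopes \cite{WLHLL}, and error bounds with gauges are related to KL inequalities in \cite{WLX}. For convex $g$, exact PG rates under the Polyak--{\L}ojasiewicz (PL) inequality were recently found in \cite{CK}.

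Two questions remain. Which property of a fully nonconvex $F$ is equivalent to linear convergence? And how weak can a level-set error bound be before convergence itself is lost? We give the following answers.
\begin{itemize}
\item[(i)] Locally uniform linear convergence for all admissible parameters is \emph{equivalent} to \eqref{eq:ZD} with $\gamma=1$ restricted to subgradients of bounded curvature (Theorem \ref{th:main}). This condition can hold when \eqref{eq:ZD} fails for every $\gamma$. The resulting complexity has optimal order (Theorem \ref{th:lower}).
\item[(ii)] With $t^\gamma$ replaced by a gauge $\varphi(t)$, we find exactly which gauges guarantee convergence, $R$-linear convergence and $Q$-linear convergence (Theorem \ref{th:gauge}). In particular, \eqref{eq:ZD} guarantees convergence if and only if $\gamma<2$, with no regularity of $g$.
\item[(iii)] For $g=0$ and $f$ of H\"older smoothness $p\ge2$, the critical exponent at local minimizers is $\min\{p,4\}$ (Theorem \ref{th:smooth}).
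\end{itemize}
The sufficiency proofs build on the value estimates of \cite{ZD} and the finite length argument of \cite{AB,ABS}. To our knowledge, the equivalences, the thresholds and the lower bound are new. The necessity in (i) concerns convergence that is uniform in the starting point, while (ii) and (iii) are worst-case statements over classes of problems.

Section 2 fixes notation and Section 3 introduces the error bounds. Section 4 proves convergence, and Section 5 treats linear convergence. Section 6 classifies the gauges, and Section 7 studies smooth problems.

\section{Notations and preliminaries}
The norm is Euclidean. For $\xb\in\mathbf{dom}\,F$ we write $\Fb=F(\xb)$, $d(x)=\mathrm{dist}(x,[F\le\Fb])$ and
\[
\BB(\xb;\eta,\nu)=\{x:\ \|x-\xb\|<\eta,\ \Fb<F(x)<\Fb+\nu\}.
\]
Note that $d(x)\le\|x-\xb\|$.

\begin{definition}[Level proximal subdifferential; see \cite{WW}]
For $0<\rho<\infty$ and $x\in\mathbf{dom}\,F$, let $\partial_\rho F(x)$ be the set of $v$ such that
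\begin{equation}\label{eq:level}
F(y)\ge F(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2\qquad\forall y\in\RR^n.
\end{equation}
We call $\rho$ the curvature bound. The proximal subdifferential $\partial_PF(x)$ consists of those $v$ for which \eqref{eq:level} holds for some $\rho$ and all $y$ near $x$. We set $\partial_\infty F=\partial_PF$.
\end{definition}
The sets $\partial_\rho F(x)$ increase with $\rho\in(0,\infty]$. The two assumptions below are in force throughout.

\begin{assumption}[H$_1$]
$f:\RR^n\to\RR$ has an $L$-Lipschitz gradient, $g$ is proper and l.s.c., and $F$ is level-bounded.
\end{assumption}
In \cite{ZD}, $g$ is also continuous on a convex domain. All our counterexamples have this additional property.

\subsection{The VBPG method}
Given kernels $K^k$, put $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$. Starting from $x^0\in\mathbf{dom}\,F$, the method chooses
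\[
x^{k+1}\in\arg\min_y\Big\{\langle\nabla f(x^k),y-x^k\rangle+g(y)+\frac1{\epsilon^k}D^k(x^k,y)\Big\}.
\]
\begin{assumption}[H$_2$]
Each $K^k$ is $m$-strongly convex with $M$-Lipschitz gradient, $0<\underline\epsilon\le\epsilon^k\le\overline\epsilon$, and $\overline\epsilon L<m$.
\end{assumption}
A \emph{VBPG sequence} is a sequence produced by any such kernels and step sizes and any choice of minimizers. The parameters enter only through
\[
a=m/\overline\epsilon-L>0,\qquad b=M/\underline\epsilon+L .
\]
PG with step size $\epsilon$ is the case $m=M=1$, $\underline\epsilon=\overline\epsilon=\epsilon$.

\subsection{The envelope and its properties}
The function
\[
h^k(y)=\frac1{\epsilon^k}D^k(x^k,y)-\big[f(y)-f(x^k)-\langle\nabla f(x^k),y-x^k\rangle\big]
\]
is $a$-strongly convex, has a $b$-Lipschitz gradient, and attains its minimum $0$ at $x^k$. The VBPG step minimizes $F+h^k$, so it is well defined. We write
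\[
E^k=F(x^{k+1})+h^k(x^{k+1}),\qquad r_k=\|x^{k+1}-x^k\|,\qquad v^{k+1}=-\nabla h^k(x^{k+1}).
\]
Thus $E^k$ is the Bregman proximal envelope of \cite{ZD} evaluated at $x^k$.

\begin{lemma}[Basic estimates]\label{lem:basic}
Every VBPG sequence has the following properties.
\begin{itemize}
\item[\rm(i)] $v^{k+1}\in\partial_bF(x^{k+1})$.
\item[\rm(ii)] $F(x^k)\ge E^k\ge F(x^{k+1})+\max\{\frac a2r_k^2,\ \frac1{2b}\|v^{k+1}\|^2\}$.
\item[\rm(iii)] $E^k\le F(y)+\frac b2\|y-x^k\|^2$ for all $y$.
\item[\rm(iv)] If $\xb$ is an accumulation point, then $F(x^k)\downarrow\Fb$ and $0\in\partial_bF(\xb)$. If $F(x^k)=\Fb$ for some $k$, then $x^j=\xb$ for all $j\ge k$.
\end{itemize}
\end{lemma}
\begin{proof}
For all $y$ we have
\[
h^k(y)\le h^k(x^{k+1})-\langle v^{k+1},y-x^{k+1}\rangle+\tfrac b2\|y-x^{k+1}\|^2.
\]
Together with $F(y)+h^k(y)\ge E^k$, this gives (i). Taking $y=x^{k+1}+v^{k+1}/b$ and using $h^k\ge0$ gives $h^k(x^{k+1})\ge\|v^{k+1}\|^2/(2b)$. The rest of (ii), and (iii), follow from $\frac a2\|y-x^k\|^2\le h^k(y)\le\frac b2\|y-x^k\|^2$.

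For (iv), let $F_\infty=\lim F(x^k)$. Lower semicontinuity and (iii), along a subsequence tending to $\xb$, give $\Fb\le F_\infty\le F(y)+\frac b2\|y-\xb\|^2$ for all $y$. Hence $F_\infty=\Fb$ and $0\in\partial_bF(\xb)$. The last claim follows from (ii).
\end{proof}

\section{Level-set error bounds with a gauge and a curvature bound}
A \emph{gauge} is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

\begin{definition}[Level-set error bounds]
Let $\varphi$ be a gauge and $\rho\in(0,\infty]$. We say that $\EB(\varphi,\rho)$ holds at $\xb$ if there are $\eta,\nu>0$ such that
\[
\varphi(d(x))\le\|v\|\qquad\forall x\in\BB(\xb;\eta,\nu),\quad\forall v\in\partial_\rho F(x).
\]
The \emph{bounded-curvature error bound} holds at $\xb$ if for every finite $\rho$ there is $\mu>0$ such that $\EB(\mu t,\rho)$ holds at $\xb$. Here $\mu$, $\eta$ and $\nu$ may depend on $\rho$.
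\end{definition}

Condition \eqref{eq:ZD} is $\EB(t^\gamma/c,\infty)$. For $\gamma\le1$ it implies the bounded-curvature error bound. The converse fails.

\begin{example}\label{ex:osc}
Let $f=0$ and $F(x)=g(x)=x^2+x^3\sin(1/x^2)$, with $F(0)=0$ and $\xb=0$. Then $F$ is continuous, level-bounded, and positive and smooth away from $0$. Its derivative $2x+3x^2\sin(1/x^2)-2\cos(1/x^2)$ has zeros accumulating at $0$. So $\EB(\varphi,\infty)$ fails for every gauge. The KL inequality and the separation of critical values assumed in \cite{LT,WYYZZ} fail as well.

Now let $v\in\partial_\rho F(x)$. Apply \eqref{eq:level} at $y=(1-t)x$ with $t=1/(2+\rho)$. Since $F(y)-F(x)\le(t^2-2t)x^2+2|x|^3$, we obtain
\[
vx\ge\tfrac32x^2-2(2+\rho)|x|^3\ge x^2\qquad\text{if }|x|\le\tfrac1{4(2+\rho)} .
\]
Hence the bounded-curvature error bound holds, with $\mu=1$ for every $\rho$.
\end{example}

\section{Convergence analysis of VBPG}
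To a gauge $\varphi$ we attach the integrals
\[
I(s)=\int_0^s\frac{t}{\varphi(t)}\,dt,\qquad J(s)=\int_s^1\frac t{\varphi(t)^2}\,dt .
\]
Let $\xb$ be an accumulation point of a VBPG sequence. By Lemma \ref{lem:basic}(iv), we may assume in all convergence proofs that $F(x^k)>\Fb$ for every $k$. Put
\[
s_k=\sqrt{2(E^k-\Fb)/b}>0 .
\]
By Lemma \ref{lem:basic}, $s_k\downarrow0$ and
\begin{equation}\label{eq:s}
s_k\le d(x^k),\qquad F(x^{k+1})-\Fb\le\tfrac b2s_k^2\le F(x^k)-\Fb .
\end{equation}

\begin{proposition}[Finite length and iteration count]\label{prop:length}
Let $\varphi$ be a gauge with $I(1)<\infty$. Suppose that, for some $\eta,\nu>0$,
\begin{equation}\label{eq:hyp}
\|v^k\|\ge\varphi(s_k)\quad\text{whenever }k\ge1\text{ and }x^k\in\BB(\xb;\eta,\nu).
\end{equation}
This is the case if $\EB(\varphi,b)$ holds at $\xb$. Then $x^k\to\xb$, and there is $C$ such that for all large $k$
\[
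\|x^k-\xb\|\le\sum_{j\ge k}r_j\le C\big(s_k+I(s_k)\big),\qquad k\le C\big(J(s_k/2)+\log(1/s_k)\big).
\]
\end{proposition}
\begin{proof}
$\EB(\varphi,b)$ implies \eqref{eq:hyp} by \eqref{eq:s} and Lemma \ref{lem:basic}(i). Let $q=\sqrt{b/a}$. Since $E^{k+1}\le F(x^{k+1})$, Lemma \ref{lem:basic}(ii) gives
\begin{equation}\label{eq:drop}
s_k^2-s_{k+1}^2\ge\max\big\{r_k^2/q^2,\ \|v^{k+1}\|^2/b^2\big\}\ge r_k\|v^{k+1}\|/(qb).
\end{equation}
In particular $r_k\le qs_k$. Define
\[
\Lambda(s)=2qs+8qb\,I(s/2),\qquad\Gamma(s)=\log_2(1/s)+8b^2J(s/2).
\]
Both terms of $\Lambda$ increase with $s$, and both terms of $\Gamma$ decrease. We claim that $x^{k+1}\in\BB(\xb;\eta,\nu)$ implies
\begin{equation}\label{eq:tele}
r_k\le\Lambda(s_k)-\Lambda(s_{k+1}),\qquad1\le\Gamma(s_{k+1})-\Gamma(s_k).
\end{equation}
If $s_{k+1}<s_k/2$, the first terms of $\Lambda$ and $\Gamma$ suffice. Otherwise $\|v^{k+1}\|\ge\varphi(s_{k+1})\ge\varphi(t/2)$ for $t\le s_k$, and \eqref{eq:drop} gives
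\[
r_k\le qb\int_{s_{k+1}}^{s_k}\frac{2t\,dt}{\varphi(t/2)},\qquad1\le b^2\int_{s_{k+1}}^{s_k}\frac{2t\,dt}{\varphi(t/2)^2}.
\]
The right-hand sides are the increments of the second terms. This proves the claim.

Choose $k_0$ with $s_{k_0}\le1$, $qs_{k_0}<\eta/2$, $F(x^{k_0})<\Fb+\nu$ and $\|x^{k_0}-\xb\|+\Lambda(s_{k_0})<\eta/2$. Let $k\ge k_0$, and suppose that \eqref{eq:tele} holds for the indices $k_0,\dots,k-1$. Then $\|x^k-\xb\|<\eta/2$ and $r_k<\eta/2$. So $x^{k+1}\in\BB(\xb;\eta,\nu)$, and \eqref{eq:tele} holds for $k$. By induction it holds for all $k\ge k_0$. Summing it proves the proposition.
\end{proof}

\section{Necessary and sufficient conditions for linear convergence of $\{F(x^k)\}$ and $\{x^k\}$}
\subsection{The characterization}
Fix $\xb\in\mathbf{dom}\,F$ and the parameters in (H$_2$). We use a strong and a weak form of locally uniform linear convergence.

\medskip\noindent{\bf Property (Q).} There are $\beta\in(0,1)$ and $\eta,\nu>0$ such that every VBPG sequence satisfies
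\begin{equation}\label{eq:Q}
F(x^{k+1})-\Fb\le\beta\big(F(x^k)-\Fb\big)
\end{equation}
whenever $x^k\in\BB(\xb;\eta,\nu)$.

\medskip\noindent{\bf Property (R).} There are $N\ge1$ and $\eta,\nu>0$ such that, from each $x^0\in\BB(\xb;\eta,\nu)$, at least one VBPG sequence satisfies $F(x^N)-\Fb\le\frac12(F(x^0)-\Fb)$.

\medskip
Any estimate $F(x^k)-\Fb\le C\beta^k(F(x^0)-\Fb)$, with $C$ and $\beta<1$ independent of $x^0\in\BB(\xb;\eta,\nu)$, implies (R). We can now state the main theorem.

\begin{theorem}[Characterization of local linear convergence]\label{th:main}\leavevmode
\begin{itemize}
\item[\rm(i)] Suppose that $\EB(\mu t,b)$ holds at $\xb$, and let $\kappa=b/\mu$. Then {\rm(Q)} holds with
\[
\beta=1-\frac1{(1+\kappa)^2}.
\]
Every VBPG sequence having $\xb$ as an accumulation point converges to $\xb$ $R$-linearly and satisfies \eqref{eq:Q} for all large $k$.
\item[\rm(ii)] Property {\rm(Q)} implies {\rm(R)}. Property {\rm(R)} implies that for each $\rho\in(0,a)$ there is $\mu>0$ such that $\EB(\mu t,\rho)$ holds at $\xb$.
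\item[\rm(iii)] The following are equivalent:
\begin{itemize}
\item[\rm(a)] the bounded-curvature error bound holds at $\xb$;
\item[\rm(b)] {\rm(Q)} holds for every choice of the parameters in {\rm(H$_2$)};
\item[\rm(c)] the PG method has property {\rm(R)} for a sequence of step sizes tending to $0$.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
(i): Let the error bound hold on $\BB(\xb;\eta,\nu)$. Choose $0<\nu'\le\nu$ with $\sqrt{2\nu'/a}\le\eta/2$, and let $x^k\in\BB(\xb;\eta/2,\nu')$. If $F(x^{k+1})\le\Fb$, then \eqref{eq:Q} is trivial. Otherwise $r_k<\eta/2$ by Lemma \ref{lem:basic}(ii), so $x^{k+1}\in\BB(\xb;\eta,\nu)$. Hence $d(x^{k+1})\le\|v\|/\mu$, where $v=v^{k+1}$. Apply \eqref{eq:level} at a point of $[F\le\Fb]$ nearest to $x^{k+1}$:
\begin{align*}
F(x^{k+1})-\Fb&\le\|v\|\,d(x^{k+1})+\frac b2d(x^{k+1})^2\le(2\kappa+\kappa^2)\frac{\|v\|^2}{2b}\\
&\le(2\kappa+\kappa^2)\big(F(x^k)-F(x^{k+1})\big).
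\end{align*}
This is \eqref{eq:Q}. If $\xb$ is an accumulation point, Proposition \ref{prop:length} with $\varphi(t)=\mu t$ gives $x^k\to\xb$, so \eqref{eq:Q} holds for large $k$. Since $r_k^2\le\frac2a(F(x^k)-\Fb)$, the steps decay geometrically and the convergence is $R$-linear.

(ii): Assume (Q). Choose $N$ with $\beta^N\le\frac12$ and $0<\nu'\le\nu$ with $N\sqrt{2\nu'/a}\le\eta/2$. Let $x^0\in\BB(\xb;\eta/2,\nu')$. Either $F(x^N)\le\Fb$, or the first $N$ steps are all shorter than $\sqrt{2\nu'/a}$ and \eqref{eq:Q} applies to each of them. This proves (R).

Now assume (R) with constants $N,\eta,\nu$, and fix $\rho<a$. Choose $0<\nu'\le\nu$ with $5\sqrt{N\nu'/a}\le\eta/2$. Let $x\in\BB(\xb;\eta/2,\nu')$ and $v\in\partial_\rho F(x)$, and put $\Delta=F(x)-\Fb$.

\emph{Step 1: a short subgradient slows the method down.} For any VBPG sequence with $x^0=x$, put $P_j=\|x^j-x\|+\|v\|/\rho$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:level},
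\begin{equation}\label{eq:trap}
\frac a2r_j^2\le F(x)-F(x^{j+1})\le\|v\|\,\|x^{j+1}-x\|+\frac\rho2\|x^{j+1}-x\|^2\le\frac\rho2P_{j+1}^2 .
\end{equation}
Thus $P_{j+1}\le P_j+r_j\le P_j+\sqrt{\rho/a}\,P_{j+1}$, that is,
\begin{equation}\label{eq:P}
P_{j+1}\le\lambda P_j,\qquad\lambda=\big(1-\sqrt{\rho/a}\big)^{-1}.
\end{equation}
For the sequence provided by (R), \eqref{eq:trap} gives $\Delta/2\le\rho P_N^2/2$. Hence
\begin{equation}\label{eq:PL}
\Delta\le\lambda^{2N}\|v\|^2/\rho .
\end{equation}

\emph{Step 2: the level set is nearby.} Starting from $x$, join successive blocks of $N$ steps provided by (R). Stop as soon as an iterate lies in $[F\le\Fb]$. Block $i=0,1,\dots$ starts at a value at most $\Fb+2^{-i}\Delta$. By Lemma \ref{lem:basic}(ii) and the Cauchy--Schwarz inequality, those of its steps that end in $[F>\Fb]$ have total length at most $\sqrt{2N2^{-i}\Delta/a}$. Summing over $i$, every iterate in $[F>\Fb]$ is within
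\[
\ell=5\sqrt{N\Delta/a}<\eta/2
\]
of $x$. So these iterates lie in $\BB(\xb;\eta,\nu)$, and each new block is available.

If the process stops at $x^{j+1}$, then \eqref{eq:P} gives $d(x)\le P_{j+1}\le\lambda(\ell+\|v\|/\rho)$. If it never stops, the iterates have length at most $\ell$, and their limit lies in $[F\le\Fb]$ by lower semicontinuity. Then $d(x)\le\ell$. In both cases \eqref{eq:PL} yields
\[
d(x)\le\lambda\Big(5\lambda^N\sqrt{N/(a\rho)}+1/\rho\Big)\|v\| .
\]

(iii): Part (i) gives (a)$\Rightarrow$(b). Part (ii) gives (b)$\Rightarrow$(c). It also gives (c)$\Rightarrow$(a), because $a=1/\epsilon-L\to\infty$ as $\epsilon\to0$.
\end{proof}

\begin{remark}
Part (i) contains \cite[Theorem 5.1]{ZD} and also covers Example \ref{ex:osc}. For $\gamma=1$, the proof in \cite{ZD}, with descent constant $a/2$, gives
\[
\beta^{-1}-1=\frac{a}{(b+2L)(1+\kappa)^2}.
\]
Part (i) gives the larger value $1/(\kappa^2+2\kappa)$, which does not degenerate as $\overline\epsilon\uparrow m/L$. For the proximal point method ($f=0$, $a=b$), parts (i) and (ii) match at a single step size, apart from the endpoint $\rho=b$.
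\end{remark}

\subsection{Optimality of the dependence on the condition number}
Let $g=0$, and suppose that $\|\nabla f(x)\|\ge\mu\,\mathrm{dist}(x,\arg\min f)$ for all $x$. Then the proof of \eqref{eq:Q} applies at every step. So gradient descent with step size $1/(2L)$ reduces the gap by a factor $\delta$ in $O((L/\mu)^2\log(1/\delta))$ steps, an order that also follows from \cite{KNS}. We show that it cannot be improved.

The construction adapts the zero-chain and resisting oracle technique of \cite{CDHS}, with geometric weights as in the PL lower bound of \cite{YFL}. A quadratic lower bound for a different class, whose members need not have Lipschitz gradients, appears in \cite{GIGM}.

\begin{theorem}[Lower complexity bound]\label{th:lower}
Let $L\ge64\mu>0$ and $N\ge1$. There is a dimension $n$ with the following property. For every deterministic method on $\RR^n$ that starts at $x^0=0$ and computes $x^k$ from the values and gradients at $x^0,\dots,x^{k-1}$, there is a level-bounded $f$ with $L$-Lipschitz gradient and a minimizer $x^*$ such that $\|\nabla f(x)\|\ge\mu\|x-x^*\|$ for all $x$, and
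\[
f(x^N)-f(x^*)\ge\tfrac12\big(1-4000\mu^2/L^2\big)^N\big(f(x^0)-f(x^*)\big).
\]
\end{theorem}
\begin{proof}
By scaling we may take $L=20$. Define $q\in(0,1)$ by $q^2=1-10\mu^2$. Choose $T>N$ with $q^{2(T-N)}\le\frac14$, and let $c=(q,q^2,\dots,q^T)$. Put $\tau(t)=\max\{0,1-2|t-1|\}$ and $B(t)=\int_t^\infty\tau$. Let $A(t)$ equal $0$ for $t\le\frac12$, $\cos^2(\pi t)$ on $[\frac12,1]$, and $1$ for $t\ge1$. For $y\in\RR^T$ write $z_i=y_i/c_i$ and set
\[
\Phi(y)=\tfrac12\|y\|^2+\sum_{i=2}^Tc_i^2A(z_{i-1})B(z_i).
\]
Then $\Phi(y)\ge\frac12\|y\|^2$, $\Phi(0)=0$ and $\Phi(c)\le\frac34\|c\|^2$. Also
\begin{equation}\label{eq:partial}
\frac{\partial\Phi}{\partial y_i}=y_i-c_iA(z_{i-1})\tau(z_i)+q^2c_iA'(z_i)B(z_{i+1}),
\end{equation}
where the second term is absent for $i=1$ and the third for $i=T$. The gradient is locally Lipschitz. Almost everywhere its Jacobian is symmetric and tridiagonal, with absolute row sums at most $3+\pi^2+2\pi<20$. So $\nabla\Phi$ is $20$-Lipschitz.

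\emph{The error bound.} Let $\mathcal A=\{i:\frac12<z_i<\frac32\}$. For $i\notin\mathcal A$ we have $\partial\Phi/\partial y_i=y_i$. If $\mathcal A\ne\emptyset$, let $j$ be the first index with $z_j>\frac12$. For $i=j$, the second term of \eqref{eq:partial} vanishes and the third is nonnegative. Hence $\|\nabla\Phi(y)\|\ge c_j/2$, and
\[
\sum_{i\in\mathcal A}y_i^2\le\frac94\,\frac{c_j^2}{1-q^2}\le\frac9{1-q^2}\|\nabla\Phi(y)\|^2 .
\]
Therefore $\|y\|^2\le\frac{10}{1-q^2}\|\nabla\Phi(y)\|^2=\mu^{-2}\|\nabla\Phi(y)\|^2$.

\emph{The resisting oracle.} Let $n=T+N$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_T\in\RR^n$, put
\[
f(x)=\Phi(c+U^\top x)+\tfrac12\|x-UU^\top x\|^2 .
\]
Since $\mu\le1$, this function has the required properties with $x^*=-Uc$ and $f(x^*)=0$. Suppose that $x\perp u_i$ for all $i>k$. Then $y=c+U^\top x$ has $z_i=1$ for $i>k$, so \eqref{eq:partial} vanishes for $i\ge k+2$. Thus $f(x)$ and $\nabla f(x)$ are determined by $x$ and $u_1,\dots,u_{k+1}$.

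We may therefore build $U$ as the method runs. Once $x^k$ is known, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and $x^1,\dots,x^k$. Once $x^N$ is known, choose all remaining columns orthogonal to $x^1,\dots,x^N$. The resulting $f$ is consistent with all the answers given, and
\[
f(x^N)\ge\tfrac12\sum_{i>N}c_i^2\ge\tfrac38q^{2N}\|c\|^2\ge\tfrac12q^{2N}f(x^0).\qedhere
\]
\end{proof}

\section{The weakest gauges for convergence and linear convergence}
\subsection{Two constructions}
The first lemma turns a KL-type inequality into a level-set error bound by adding one variable.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\Psi:\RR^l\to[0,\infty]$ be continuous on its compact convex domain, and let $\Psi(\bar u)=0$ at an interior point $\bar u$. Suppose that, near $\bar u$, $\Psi$ is differentiable on $[\Psi>0]$ with $\|\nabla\Psi\|\ge\varphi(2\sqrt\Psi)$. Let $f=0$ and
\[
F(u,z)=g(u,z)=\max\{\Psi(u)-z^2/4,\,0\}\quad\text{if }|z|\le1,
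\]
with $F(u,z)=\infty$ if $|z|>1$. Then $\EB(\varphi,\infty)$ holds at $(\bar u,0)$. The PG sequences with step size $1$ starting at $(u_0,0)$ are exactly the sequences $(u_k,0)$ with
\begin{equation}\label{eq:prox}
u_{k+1}\in\arg\min_u\big\{\Psi(u)+\tfrac12\|u-u_k\|^2\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $(u,z)$ be near $(\bar u,0)$ with $F(u,z)>0$. Then $|z|<2\sqrt{\Psi(u)}<1$, and $F$ vanishes at $(u,\pm2\sqrt{\Psi(u)})$. So $d(u,z)\le2\sqrt{\Psi(u)}$. The only possible proximal subgradient is $(\nabla\Psi(u),-z/2)$, which proves the error bound. The last claim holds because $F(u,z)+z^2/2\ge\Psi(u)+z^2/4$, with equality at $z=0$.
\end{proof}

The second lemma is a discrete variant of the classical ``Mexican hat'' example \cite{PdM,AMA}. For $u\in\RR^2$ with $\|u\|>1$ and polar angle $\theta$, put
\[
\sigma=\frac1{\|u\|-1},\qquad\omega=\theta-\sigma,\qquad V(u)=\sigma+2\sin\omega .
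\]
Let $\Omega=\{u:1<\|u\|<2\}$.

\begin{lemma}[A spiral trap]\label{lem:spiral}
On $\Omega$ we have $\frac13\le\|\nabla V\|\le5\sigma^2$. For all sufficiently large $V_*$ the following hold.
\begin{itemize}
\item[\rm(i)] If $V(u)\ge V_*$, the closed disc of radius $e^{-V(u)}$ about $u$ lies in $\Omega$.
\item[\rm(ii)] Let $V(u_0)\ge V_*$, $\omega(u_0)=\pi/2$ and $V(u_k)\uparrow\infty$. Suppose that each step $u_{k+1}-u_k$ has length at most $e^{-V(u_k)}$ and is a positive multiple of $\nabla V(u_k)$ or of $\nabla V(u_{k+1})$. Then the accumulation points of $\{u_k\}$ form the unit circle.
\end{itemize}
\end{lemma}
\begin{proof}
In the polar frame $e_r,e_\theta$,
\[
\nabla\omega=\sigma^2e_r+\frac{e_\theta}{\|u\|},\qquad\nabla V=\sigma^2(2\cos\omega-1)e_r+\frac{2\cos\omega}{\|u\|}e_\theta .
\]
On $\Omega$ we have $\sigma>1$. This gives the upper bound, and also $1\le|2\cos\omega-1|+|2\cos\omega|\le3\|\nabla V\|$. Since $|V-\sigma|\le2$, the radius in (i) is exponentially small in $\sigma$, while the distance to the unit circle is $1/\sigma$. This proves (i).

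For (ii), follow $\theta$ continuously along the polygon through the points $u_k$, and write $\omega_k=\omega(u_k)$. The derivatives of $\sigma$, $\omega$ and $e_r$ are $O(\sigma^2)$. Hence, on the disc of (i) about $u_k$,
\[
\omega=\omega_k+o(1),\qquad\frac{\nabla\omega}{\sigma^2}=e_r(u_k)+o(1),\qquad\frac{\nabla V}{\sigma^2}=(2\cos\omega_k-1)e_r(u_k)+o(1),
\]
uniformly in $k$ as $V_*\to\infty$. For large $V_*$ we thus have $|\omega_{k+1}-\omega_k|<\pi/4$. Integrating $\nabla\omega$ along the step shows that $\omega_{k+1}>\omega_k$ if $\omega_k\in[0,\pi/4]$, and that $\omega_{k+1}<\omega_k$ if $\omega_k\in[\pi/2,\pi]$. So $\omega_k\in[0,\pi]$ for all $k$. It follows that $\theta(u_k)=\omega_k+\sigma(u_k)\to\infty$. The increments of $\theta$ tend to $0$ and $\|u_k\|\to1$, which proves (ii).
\end{proof}

\subsection{Classification of gauges}
We say that $\varphi$ \emph{guarantees} a property if that property holds for every problem (P) and every VBPG sequence with an accumulation point at which $\EB(\varphi,\infty)$ holds.

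\begin{theorem}[Necessary and sufficient conditions on the gauge]\label{th:gauge}
A gauge $\varphi$ guarantees
\begin{itemize}
\item[\rm(i)] convergence of $\{x^k\}$ if and only if $\displaystyle\int_0^1\frac t{\varphi(t)}\,dt<\infty$;
\item[\rm(ii)] $R$-linear convergence of both $\{x^k\}$ and $\{F(x^k)\}$ if and only if
\[
\int_s^1\frac t{\varphi(t)^2}\,dt=O\big(\log(1/s)\big)\qquad\text{as }s\downarrow0;
\]
\item[\rm(iii)] $R$-linear convergence of $\{x^k\}$ together with $Q$-linear convergence of $\{F(x^k)\}$ if and only if $\liminf_{t\downarrow0}\varphi(t)/t>0$.
\end{itemize}
Sufficiency requires only $\EB(\varphi,b)$. Necessity holds already for PG with $f=0$, step size $1$ and $n\le3$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Part (i) is Proposition \ref{prop:length}, and (iii) follows from Theorem \ref{th:main}(i). In (ii), the Cauchy--Schwarz inequality gives
\[
I(2^{-j})-I(2^{-j-1})\le2^{-j}J(2^{-j-1})^{1/2}=O\big(2^{-j}\sqrt{j+1}\big),
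\]
so $I(1)<\infty$. Proposition \ref{prop:length} now gives $k=O(\log(1/s_k))$. Thus $s_k$ decays geometrically. By \eqref{eq:s} and \eqref{eq:drop}, so do $F(x^k)-\Fb$ and $r_k$.

\emph{Necessity in {\rm(i)}.} Suppose that $I(1)=\infty$. Since $\varphi$ is monotone, this is equivalent to $\sum_j\alpha_j=\infty$, where $\alpha_j=4^{-j}/\varphi(2^{-j})$. For the gauge $\psi(t)=\varphi(t)+t^2$ the corresponding terms are $\alpha_j/(1+\alpha_j)$, and their sum also diverges. So we can define a decreasing function $\xi:[-2,\infty)\to(0,1]$ by
\[
\int_{\xi(s)}^1\frac t{\psi(t)}\,dt=6(s+2).
\]
Then $\xi'=-6\psi(\xi)/\xi\le-6\xi$, and hence $\xi(s)\le e^{-6(s+2)}\le e^{-s}$.

Let $\Psi(u)$ equal $0$ for $\|u\|\le1$, $\xi(V(u))^2/4$ for $1<\|u\|\le2$, and $\infty$ otherwise. On $\Omega$,
\[
\nabla\Psi=-3\psi(\xi(V))\nabla V,\qquad\|\nabla\Psi\|\ge\psi(\xi(V))\ge\varphi(2\sqrt\Psi).
\]
So Lemma \ref{lem:lift} applies at every point of the unit circle.

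Start \eqref{eq:prox} at a point $u_0$ as in Lemma \ref{lem:spiral}(ii). If $V(u_k)\ge V_*$, then $\|u_{k+1}-u_k\|\le\sqrt{2\Psi(u_k)}\le e^{-V(u_k)}$. Hence $u_{k+1}\in\Omega$ and $u_{k+1}-u_k=-\nabla\Psi(u_{k+1})$. Also $V(u_{k+1})\ge V(u_k)$, because $\Psi$ does not increase. The steps tend to $0$ by Lemma \ref{lem:basic}(ii), so $\psi(\xi(V(u_k)))\to0$ and $V(u_k)\to\infty$. By Lemma \ref{lem:spiral}, the PG sequence $(u_k,0)$ does not converge.

\emph{Necessity in {\rm(ii)} and {\rm(iii)}.} By (i) we may assume $I(1)<\infty$. For $u\in\RR$ with $|u|\le I(1)/2$, define $\zeta(u)\ge0$ by $I(\zeta(u))=2|u|$, and put $\Psi(u)=\zeta(u)^2/4$. Put $\Psi=\infty$ elsewhere. Then $\Psi'(u)=\mathrm{sign}(u)\,\varphi(\zeta(u))$, so $\Psi$ is convex and Lemma \ref{lem:lift} applies at $0$.

Start \eqref{eq:prox} at $u_0\in(0,I(1)/2)$ and write $\zeta_k=\zeta(u_k)$. Then $u_k-u_{k+1}=\varphi(\zeta_{k+1})$, so $0<u_k\downarrow0$. The PG sequence $x^k=(u_k,0)$ tends to $\xb=0$, and
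\begin{equation}\label{eq:slow}
\begin{gathered}
F(x^k)=\zeta_k^2/4,\qquad\|x^k\|=I(\zeta_k)/2,\\
J(\zeta_{k+1})-J(\zeta_k)\le\frac{I(\zeta_k)-I(\zeta_{k+1})}{\varphi(\zeta_{k+1})}=2 .
\end{gathered}
\end{equation}
If the values converge $R$-linearly, then for small $s$ there is $k=O(\log(1/s))$ with $\zeta_k\le s$. Hence $J(s)\le J(\zeta_0)+2k=O(\log(1/s))$.

If they converge $Q$-linearly, there is $q<1$ with $\zeta_{k+1}\le q\zeta_k$ for large $k$. For $t\in[\zeta_{k+1},\zeta_k]$, \eqref{eq:slow} then gives
\[
4\ge J(\zeta_{k+2})-J(t)\ge\frac{(1-q^2)t^2}{2\varphi(t)^2}.
\]
So $\liminf_{t\downarrow0}\varphi(t)/t>0$.
\end{proof}

\begin{remark}
Condition (ii) is strictly weaker than (iii). Let $t_j=2^{-j^3}$ for $j\ge2$. Let $\varphi$ be continuous, constant on each $[t_j/j,t_j]$, affine on each $[t_j,2t_j]$, and equal to $t$ elsewhere. Then $\varphi(t_j)/t_j\to0$. The interval $[t_j/j,2t_j]$ contributes at most $2j^2$ to $J$, so $J(s)=O(\log(1/s))$.
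\end{remark}

\begin{corollary}[Exponents larger than one]\label{cor:holder}
Suppose that \eqref{eq:ZD} holds at an accumulation point $\xb$ of a VBPG sequence. If $1<\gamma<2$, then
\[
F(x^k)-\Fb=O\big(k^{-\frac1{\gamma-1}}\big),\qquad\|x^k-\xb\|=O\big(k^{-\frac{2-\gamma}{2\gamma-2}}\big),
\]
and both orders are attained by a semi-convex problem in $\RR^2$. If $\gamma\ge2$, the sequence need not converge.
\end{corollary}
\begin{proof}
For $1<\gamma<2$, $I(s)$ has order $s^{2-\gamma}$ and $J(s)$ has order $s^{2-2\gamma}$. Proposition \ref{prop:length} gives $s_k=O(k^{-1/(2\gamma-2)})$, and with \eqref{eq:s} both upper bounds follow. In the example above, \eqref{eq:slow} gives $\zeta_k\ge c'k^{-1/(2\gamma-2)}$ for some $c'>0$, and hence the matching lower bounds. There $F+z^2/4$ is convex. For $\gamma\ge2$ we have $I(1)=\infty$.
\end{proof}

\section{Enhanced properties under higher smoothness of $f$}
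In this section $g=0$, so $\partial_PF=\{\nabla f\}$. For $p\ge2$, write $p=j+\vartheta$ with $j$ an integer and $0<\vartheta\le1$. Let $\mathcal H^p$ be the class of $C^j$ functions whose $j$th derivatives are locally $\vartheta$-H\"older. Thus $\mathcal H^2=C^{1,1}_{\rm loc}$ and $\mathcal H^4=C^{3,1}_{\rm loc}\supset C^\infty$.

The next theorem replaces the term $\gamma/2$ in the KL exponent of \cite{Bai,WLHLL} by $\gamma/p$. The case $\gamma=1$, $f\in C^2$ is studied in \cite{RB}. Using nonnegativity to control the cubic Taylor term is an idea familiar from Fefferman and Phong \cite{FP}.

\begin{theorem}[The critical exponent for smooth problems]\label{th:smooth}
Let $2\le p\le4$.
\begin{itemize}
\item[\rm(i)] Let $f\in\mathcal H^p$ satisfy \eqref{eq:ZD} at a local minimizer $\xb$, with $1<\gamma<p$. Then there is $c'>0$ such that, near $\xb$,
\[
\|\nabla f(x)\|\ge c'\big(f(x)-\Fb\big)^\alpha,\qquad\alpha=\max\Big\{\frac\gamma{1+\gamma},\frac\gamma p\Big\}<1 .
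\]
Every VBPG sequence having $\xb$ as an accumulation point converges to $\xb$. It obeys the upper bounds of Corollary \ref{cor:holder} with $2\alpha$ in place of $\gamma$.
\item[\rm(ii)] There are $f\in\mathcal H^p$ on $\RR^3$ satisfying {\rm(H$_1$)} and, for each $\epsilon\in(0,1/L)$, a nonconvergent gradient descent sequence with step size $\epsilon$, all of whose accumulation points are global minimizers at which \eqref{eq:ZD} holds with $\gamma=p$. For $p=4$, $f$ is $C^\infty$.
\item[\rm(iii)] If the accumulation points are not required to be minimizers, there is such an example with $f\in C^\infty$ and $\gamma=2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i): Let $x$ be near $\xb$ with $d=d(x)>0$, and let $y$ be a point of $[f\le\Fb]$ nearest to $x$. Then $y$ is a local minimizer with value $\Fb$. So $\chi(t)=f(y+t(x-y)/d)-\Fb$ satisfies $\chi(0)=\chi'(0)=0$ and $\chi(2d)\ge0$. By Taylor's formula, uniformly in $x$ and for $0\le t\le2d$,
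\[
\chi(t)=At^2+Bt^3+O(t^p),\qquad\chi'(t)=2At+3Bt^2+O(t^{p-1}).
\]
Here $B=0$ if $p\le3$, and also $A=0$ if $p=2$. Therefore
\[
d\chi'(d)-\chi(d)=Ad^2+2Bd^3+O(d^p)=\tfrac14\chi(2d)+O(d^p)\ge-Cd^p .
\]
Thus $f(x)-\Fb\le d\|\nabla f(x)\|+Cd^p$. Inserting $d\le(c\|\nabla f(x)\|)^{1/\gamma}$ gives the stated inequality. Since $v^k=\nabla f(x^k)$, \eqref{eq:s} shows that \eqref{eq:hyp} holds with $\varphi$ a positive multiple of $t^{2\alpha}$, where $1<2\alpha<2$. Proposition \ref{prop:length} gives the rest.

(ii): Let $w(u)=e^{-V(u)}$ for $\|u\|>1$, and $w(u)=0$ for $\|u\|\le1$. Near the unit circle each derivative of $e^{-V}$ is bounded by $e^{-\sigma}$ times a polynomial in $\sigma$, so $w\in C^\infty(\RR^2)$. By Lemma \ref{lem:spiral}, $\|\nabla w\|\ge w/3$ for $\|u\|<2$. Define
\[
G(w,z)=(z^2-w^2)^2R^{p-4},\qquad R=\sqrt{w^2+z^2},\qquad G(0,0)=0 .
\]
The function $G$ is positively homogeneous of degree $p$ and smooth off the origin, so $G\in\mathcal H^p$. For $p=4$ it is a polynomial. Let $f(u,z)=G(w(u),z)$ on the ball of radius $10$ in $\RR^3$. Outside that ball, blend it into $\|u\|^2+z^2$ with a smooth cutoff. Then $f\ge0$ and (H$_1$) holds.

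Let $(u,z)$ be near a point $(\bar u,0)$ with $\|\bar u\|=1$, so that $R\le1$. Since $f(u,\pm w(u))=0$, we have $d(u,z)\le\delta:=\big||z|-w\big|\le R$. For $R>0$, differentiation gives
\[
\frac{\partial G}{\partial z}=z(z^2-w^2)R^{p-6}\big(pz^2+(8-p)w^2\big).
\]
As $|z^2-w^2|\ge\delta R$, we get $|\partial G/\partial z|\ge2|z|\delta R^{p-3}$. By symmetry, $|\partial G/\partial w|\ge2w\delta R^{p-3}$. Hence
\[
\|\nabla f(u,z)\|\ge\max\big\{2|z|,\tfrac23w^2\big\}\,\delta R^{p-3}\ge\tfrac13\delta R^{p-1}\ge\tfrac13d(u,z)^p .
\]
This is \eqref{eq:ZD} with $\gamma=p$ at the global minimizer $(\bar u,0)$.

Start gradient descent at $(u_0,0)$, with $u_0$ as in Lemma \ref{lem:spiral}(ii). As long as $V(u_k)\ge V_*$, the next iterate is $(u_{k+1},0)$ with
\[
u_{k+1}-u_k=\epsilon p\,e^{-pV(u_k)}\nabla V(u_k).
\]
For $V_*$ large, this step has length at most $e^{-V(u_k)}$, so $u_{k+1}\in\Omega$. Since $f(u_k,0)=e^{-pV(u_k)}$ does not increase, $V(u_{k+1})\ge V(u_k)$. The steps tend to $0$ by Lemma \ref{lem:basic}(ii), and $\|\nabla V\|\ge\frac13$, so $V(u_k)\to\infty$. Lemma \ref{lem:spiral} completes the proof.

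(iii): Take $f(u,z)=w(u)^2-z^2$, with the same cutoff. Near $(\bar u,0)$, on $[f>0]$, we have $d\le w$ and $\|\nabla f\|\ge\frac23w^2$. So \eqref{eq:ZD} holds with $\gamma=2$. The iteration on $\{z=0\}$ is that of (ii) with $p=2$.
\end{proof}

\end{document}
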